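# SHORT PROOFS OF OPTIMALITY AND LOAD BALANCE IN GROUP-LIMITED ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In group-limited routing, every token of a mixture-of-experts layer chooses $K$ experts from a bounded number of groups. The main theorem of Anonymous (2026) rounds an optimal fractional routing with no loss of score, leaving each group within $2K-2$ assignments of its target. Its proof solves a sequence of linear programmes and analyses their tight constraints. We replace that argument by one short induction. The induction shows that every fractional routing is an average of integral ones whose group loads differ from its own by less than $2K-1$. It involves neither scores nor targets, and its only tool is that a homogeneous linear system of rank below $s$ in $s$ unknowns has a nonzero solution. We obtain the theorem at full strength. We also reprove the same paper's theorem on the selection rule of DeepSeek-V3-style models, deriving the sharp worst-case ratio and the list of exact shapes from a single exchange of experts.

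## 1 INTRODUCTION

A mixture-of-experts (MoE) layer sends each token to $K$ of its experts. With *group-limited routing*, the experts form $N$ groups, and a token may visit at most $M$ of them (DeepSeek-AI, 2024). Tokens that choose independently can crowd into one group, which then delays the whole batch.

Anonymous (2026), which we call the *source paper*, addresses this with a router named HYPERSPACE. The router solves a linear programme (LP) that may split a token between several choices, and then it rounds the solution. The main theorem (Theorem 4.3 there, Theorem 4.2 here) says that the result scores at least the LP value and misses each load target by at most $2K-2$. Nearly all the difficulty lies in this load bound. The source paper proves it by iterative relaxation: it finds an optimal vertex, extracts a nonsingular minor from the tight constraints, uses the minor to discard a constraint, and optimises again.

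A stronger statement is easier to prove. We show that *every* fractional point is an average of roundings with nearby loads. The score then needs no attention, since some term of an average is at least the average. The statement also suits induction. Call a group *heavy* if the remaining choices can change its load by much. Heavy groups are few, so some line through the point keeps all their loads constant. We apply the induction at the two ends of the segment that this line cuts out. The other groups are safe under any rounding.

This paper makes three contributions. (i) We give a shorter proof of all three parts of the main theorem (Appendix A.3). (ii) The proof extends the rounding guarantee to every feasible point, and it lowers the allowance when the alternatives of each token are close to one another (Corollary 4.3). (iii) We shorten the proof of the source paper's theorem on the released selection rule (Appendix A.2). We use no lemma of the source paper and no rounding or discrepancy theorem.

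## 2 SETTING AND RELATED WORK

We recall the model of the source paper and then identify the ideas that we borrow.

### 2.1 Group-Limited Routing

There are $N$ groups of $L$ experts, with $1\le M\le N$ and $1\le K\le ML$. The *deployed shape* is $(N,L,M,K)=(8,32,4,8)$. A *legal route* is a set of $K$ experts that meets at most $M$ groups. A token assigns a real score to every expert, and a route scores the sum over its experts. For a score vector $p$, let $H(p)$ be the largest score of a legal route, and let $S_g(k)$ be the sum of the $k$ largest scores in group $g$.

**Released rule.** Suppose that $K=Mq$ for an integer $q$. The rule *keeps* $M$ groups with the largest $S_g(q)$ and *excludes* the others. It returns the best $K$ experts of the kept groups, with total score $P(p)\le H(p)$.

**Patterns.** A route's *pattern* lists its number of experts in each group. The patterns of legal routes form the set

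$$\mathcal O=\{o\in\{0,\dots,L\}^N:\ \mathbf 1^\top o=K,\ |\{g:o_g>0\}|\le M\}.$$

A route with pattern $o$ scores at most $v(o)=\sum_g S_g(o_g)$, with equality if it takes the best $o_g$ experts of every group $g$. In a batch of $B$ tokens, $v_t$ denotes this function for token $t$.

**Load and the LP.** A *routing* gives each token a legal route, and its load vector is the sum of their patterns. A *mixture* $w$ gives each token $t$ a probability distribution $(w_{to})_{o\in\mathcal O}$. Its load vector and value are

$$Q(w)=\sum_{t,o}w_{to}\,o,\qquad V(w)=\sum_{t,o}w_{to}\,v_t(o).$$

Put $\Omega_t=\{o:w_{to}>0\}$ and $\sigma(w)=\sum_t(|\Omega_t|-1)$. Token $t$ is *split* if $|\Omega_t|\ge2$. A *selection* is a mixture with all weights in $\{0,1\}$. It is a selection *from* $w$ if it gives each token $t$ a pattern in $\Omega_t$.

Every group has a target interval $[\ell_g,h_g]$ that has integer ends and contains $\tau=BK/N$. The LP is

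$$U=\max\{V(w):\ w\text{ is a mixture},\ \ell_g\le Q_g(w)\le h_g\text{ for all }g\}.\tag{1}$$

It is feasible, since by symmetry the uniform mixture puts load $\tau$ on every group. A *basic optimum* is an optimal vertex of its feasible polytope.

### 2.2 Related Work

Three lines of work are relevant. (i) **Discrepancy.** Beck & Fiala (1981) introduced the step of moving in the kernel of the heavy rows of a matrix while ignoring the light rows. Doerr & Srivastav (2003) extended it to choices among several colours. Our induction uses this step. (ii) **Iterative relaxation.** Király et al. (2012) round fractional matroid bases under degree bounds at no extra cost. The version with multiplicities (Bérczi et al., 2019) gives the allowance $2K-1$ here, and Bérczi et al. (2026) treat real weights. Theorem 1 of Cembrano et al. (2025), read without fairness constraints, gives a rounding with load error below $2K-1$, but its statement has no objective. The source paper is the closest work. We retain its use of differences of patterns, their zero sum, and a strict inequality between integers. (iii) **Lotteries.** Nguyen et al. (2016) write a fractional allocation of bundles of size at most $K$ as a lottery whose outcomes exceed each capacity by at most $K-1$. Preserving a point in expectation by moving to either end of a segment is standard in dependent rounding (Gandhi et al., 2006), and Bansal (2018) combines mean-preserving steps with iterated rounding.

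We claim no new rounding principle. Our contribution to the main theorem is a choice of induction statement and coordinates under which the Beck–Fiala step is the entire rounding argument.

## 3 THE HYPERSPACE ROUTER

The theorem concerns the following procedure of the source paper.

*Step 1: pricing.* Compute a basic optimum $w$ of (1). The method of computation plays no role below.

*Step 2: rounding.* The *deviation* of a selection $r$ is the largest distance, over the groups $g$, from $Q_g(r)$ to $[\ell_g,h_g]$. *Min-deviation rounding* returns a selection $r^{\mathrm{MD}}$ of least deviation among the selections from $w$ with value at least $U$. Write $T=Q(r^{\mathrm{MD}})$.

*Step 3: placement.* Allow each token the groups of its selected pattern, and add groups in order of their best expert score until there are $M$. Return a routing of largest score among those that use only allowed groups and whose loads satisfy

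$$\min\{\ell_g,T_g\}\le Q_g\le\max\{h_g,T_g\}\quad\text{for all }g.\tag{2}$$

This is a bipartite flow problem with integer bounds, so its linear relaxation has an integral optimum (Schrijver, 2003).

## 4 THEORY

Both theorems below are due to the source paper, and we state them in the full form of its appendix. The proofs are in Appendix A. For the first, define

$$\varphi(j)=\min\{j(q-1),\,(M-j)(L-q)\},\qquad D=\max_j\varphi(j),\tag{3}$$

where $j$ ranges over the *admissible* integers: those with $0\le j\le M$ and $\min\{j,M-j\}\le N-M$. Since $\varphi(0)=\varphi(M)=0$, this is the constant in equation (6) of the source paper when $1<M<N$.

**Theorem 4.1 (The released rule; Anonymous, 2026, Theorem 4.1).** *Let $K=Mq$ with $q\in\{1,\dots,L\}$, and put $\rho=K/(K+D)$.*

*(a) The equality $P(p)=H(p)$ holds for all real $p$ exactly when $M\in\{1,N\}$ or $q\in\{1,L\}$.*

*(b) Every $p\ge0$ satisfies $P(p)\ge\rho H(p)$. If ties favour lower indices, equality holds for some $p\ge0$ with $H(p)>0$. Nonnegative scores with distinct entries bring $P/H$ arbitrarily close to $\rho$. Moreover, $\rho\ge1/(2-1/M)$, and the deployed shape has $\rho=8/11$.*

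*Part (a) and the inequality $P\ge\rho H$ are valid for any tie order.*

The main theorem concerns a whole batch. For group prices $\mu\in\mathbb R^N$, and with $x^\pm=\max\{\pm x,0\}$, let

$$D_G(\mu)=\sum_t\max_{o\in\mathcal O}\,[v_t(o)-\mu^\top o]+\sum_g(h_g\mu_g^+-\ell_g\mu_g^-).$$

**Theorem 4.2 (Main theorem; Anonymous, 2026, Theorem 4.3).** *Suppose that the target intervals have integer ends and contain $\tau$, and let $w$ be a basic optimum of (1).*

*(a) We have $\sigma(w)\le N-1$, so at most $N-1$ tokens are split.*

*(b) At every batch size, min-deviation rounding returns a selection from $w$ with $V(r^{\mathrm{MD}})\ge U$ and*

$$\ell_g-(2K-2)\le T_g\le h_g+(2K-2)\quad\text{for all }g.\tag{4}$$

*The allowance is $14$ at the deployed shape.*

*(c) For every $\mu$, a routing that meets the intervals scores at most $D_G(\mu)$. The output of HYPERSPACE is legal and scores at least $V(r^{\mathrm{MD}})\ge U=\min_\mu D_G(\mu)$. Its loads satisfy (2), and hence the bounds in (4). If it meets the intervals, it is optimal among the routings that do.*

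Our proof of (b) uses neither that $w$ is a vertex nor that it is optimal, and $K$ enters only through the distance between two patterns of one token. It therefore gives more.

**Corollary 4.3 (Any feasible point, and a smaller allowance).** *Let $w$ be feasible for (1), and let $\kappa\ge1$ be an integer with $\|o-o'\|_1\le2\kappa$ for all $t$ and all $o,o'\in\Omega_t$. Then there is a random selection from $w$ with mean $w$ whose deviation is always at most $2\kappa-2$.*

The choice $\kappa=K$ is always valid. If the alternatives of each token differ by moving at most two assignments, the allowance is $2$ for every $K$.

## 5 COMPARISON WITH EARLIER PROOFS

**The main theorem.** Table 1 shows what becomes of each part of the source paper's rounding argument.

Table 1: **Two proofs of Theorem 4.2(b).**

| Task | Source paper | This paper |
|---|---|---|
| Make progress | Solve a new LP over shrinking sets of patterns and constraints | Pass to the ends of a segment |
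| Justify the step | Prove independence on the tight rows at a vertex, choose a nonsingular minor, and bound the load ranges of its rows | Count the heavy rows of one matrix |
| Keep the score | Track the optimal values of the LPs | Average once, at the end |
| Bound the loads | Follow each group from the round in which its tight constraint is removed | Apply $\lvert a^\top x\rvert\le\lVert a\rVert_1\lVert x\rVert_\infty$ |

The theorems of Bérczi et al. (2019) and Cembrano et al. (2025) cover more general problems. Even when specialised to patterns, their proofs compute a sequence of LP vertices, maintain a set of active constraints, and count token equations together with load equations. Each then needs an addition to reach Theorem 4.2(b): the last unit of the allowance in the first case, and the score in the second. In our coordinates there are no token equations, and the induction carries nothing except the current point.

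**The released rule.** The source paper proves Theorem 4.1(a) through four separate cases and a counterexample. It proves (b) independently, with a threshold formula for $P$ and a maximisation over the threshold. We prove (b) at every shape by one exchange, after which (a) only asks when $D=0$.

## 6 CONCLUSION

The load guarantee of HYPERSPACE follows from a fact about mixtures alone: each is an average of selections with nearby loads. A short induction proves this fact with the full constant. We do not determine whether $2K-2$ is the smallest possible allowance.

## AI USE STATEMENT

An AI model wrote this paper, including its proofs. They have not been checked in a proof assistant.

## A THEORY: SETTING AND PROOFS

### A.1 Coordinates Around a Mixture

Let $w$ be a mixture with $s=\sigma(w)\ge1$. Fix a base pattern $b_t\in\Omega_t$ for each token. There are $s$ pairs $(t,o)$ with $o\in\Omega_t\setminus\{b_t\}$, and each has $0<w_{to}<1$. Let $A$ be the $N\times s$ integer matrix whose column for $(t,o)$ is $o-b_t$. Patterns are nonnegative and sum to $K$, so **every column of $A$ has sum $0$ and $\ell_1$-norm at most $2K$.**

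For $y\in\mathbb R^s$, form $w[y]$ from $w$ by moving weight $y_{to}$ from $b_t$ to $o$ for each of these pairs. The weights of each token still sum to $1$, and

$$Q(w[y])=Q(w)+Ay.\tag{5}$$

If $y\ne0$, the numbers $\lambda$ with $w[\lambda y]\ge0$ form a closed bounded interval with $0$ in its interior. Its endpoints give two mixtures $w'$ and $w''$, which we call the *ends along $y$*. The mixture $w$ lies strictly between them. At each end some positive weight of $w$ has vanished and no new one has appeared, so $\sigma(w'),\sigma(w'')<s$.

### A.2 Proof of Theorem 4.1

*Proof of (b).* Fix $p\ge0$ and any tie order, and put $\lambda=P/K$.

*Step 1: the exchange.* Any $n$ experts of the kept groups have total score at most

$$\lambda\max\{n,K\}.\tag{6}$$

For $n\le K$ this follows from nonnegativity. For $n\ge K$, the mean of the best $n$ is at most the mean of the best $K$.

If $g$ is excluded and $g'$ is kept, then $S_g(q)\le S_{g'}(q)$. Averaging over the $M$ kept groups and using (6) gives $S_g(q)\le q\lambda$. Every expert of $g$ beyond its best $q$ therefore scores at most $\lambda$, and

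$$S_g(k)\le S_{g'}(q)+\lambda(k-q)^+\qquad(0\le k\le L).\tag{7}$$

Take an optimal route that uses as many groups as possible, and let $o$ be its pattern. It uses at most $M$ groups, so each used excluded group $g$ can be given its own unused kept group $g'$. Let $d_+=\sum(o_g-q)^+$ and $d_-=\sum(q-o_g)^+$, with both sums over the used excluded groups. For each such $g$, replace the route's experts in $g$ by the best $q$ experts of $g'$. This produces $K-d_++d_-$ experts of kept groups, which by (7) score at least $H-\lambda d_+$. Now (6) gives

$$H\le\lambda\,(K+\max\{d_+,d_-\}).\tag{8}$$

*Step 2: $d_\pm\le D$.* Suppose that exactly $j$ excluded groups have $0<o_g<q$. Then $d_-\le j(q-1)$. The route's other $(M-j)q+d_-$ experts fit into $M-j$ groups, so $d_-\le(M-j)(L-q)$. Since $j\le N-M$, we get $d_-\le\varphi(j)\le D$.

Suppose that exactly $i$ excluded groups have $o_g>q$. Then $d_+\le i(L-q)$, and we may assume $i\ge1$. The worst chosen expert of such a group $g$ scores at most $S_g(q)/q\le S_{g'}(1)$. If the route used fewer than $M$ groups, trading this expert for the best one of $g'$ would give an optimal route with more groups. So the route uses exactly $M-i$ other groups, and they hold $(M-i)q-d_+\ge M-i$ experts. Since $i\le N-M$, we get $d_+\le\varphi(M-i)\le D$. With (8), this proves $P\ge\rho H$.

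*Step 3: sharpness.* Call a group *flat* if all its scores are $1$, and *peaked* if one score is $q$ and the rest are $0$. Both kinds have $S_g(q)=q$. Let $j$ attain $D$ in (3). If $j\le N-M$, make the first $M$ groups flat and the next $j$ peaked. Otherwise $M-j\le N-M$, and we make the first $M$ groups peaked and the next $M-j$ flat. Set all remaining scores to $0$.

With ties to lower indices, the rule keeps the first $M$ groups, and $P=K$. Now choose $j$ peaked and $M-j$ flat groups. Take the $j$ peaks and $\min\{K-j,(M-j)L\}$ ones, and fill up to $K$ experts inside these groups. This shows

$$H\ge jq+\min\{K-j,(M-j)L\}=K+\varphi(j)=K+D.$$

Together with $P\ge\rho H$, it gives $H=K+D$ and $P=\rho H$.

To remove ties, add $\varepsilon\xi$ to these scores, where $\xi$ has distinct positive entries that are larger on the first $M$ groups than elsewhere. For small $\varepsilon>0$, the scores are distinct and every tie order keeps the first $M$ groups. As $\varepsilon\to0$, we have $P\to K$ and $H\to K+D$.

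*Step 4: the constants.* Since $\varphi(M)=0$, we have $D\le(M-1)q$, and so $\rho\ge M/(2M-1)$. At the deployed shape, $\varphi(j)=\min\{j,30(4-j)\}$ and all $0\le j\le4$ are admissible. Hence $D=3$ and $\rho=8/11$. □

*Proof of (a).* If $q\in\{1,L\}$, then $\varphi$ vanishes. If $M\in\{1,N\}$, only $j=0$ and $j=M$ are admissible. In both cases $D=0$, and (b) gives $P=H$ for $p\ge0$. Adding a constant to all scores preserves the rule's choices and shifts $P$ and $H$ equally, so $P=H$ for all real $p$. At any other shape, $D\ge\varphi(1)>0$, and the perturbed scores of Step 3 have $P<H$ for small $\varepsilon$ under every tie order. □

### A.3 Proof of Theorem 4.2

**Lemma A.1 (Averaging).** *Every mixture $w$ is a convex combination of selections $r$ from $w$ that satisfy $|Q_g(r)-Q_g(w)|<2K-1$ for all $g$.*

*Proof.* We use induction on $s=\sigma(w)$. If $s=0$, then $w$ is itself a selection. Otherwise take the matrix $A$ of Appendix A.1, and call its row $A_g$ *heavy* if $\|A_g\|_1\ge2K$.

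The heavy rows have rank below $s$. Indeed, the norms of all rows add up to at most $2Ks$, so at most $s$ rows are heavy. If exactly $s$ are heavy, all other rows are zero, and the heavy rows then sum to zero.

Choose $y\ne0$ orthogonal to the heavy rows, and let $w'$ and $w''$ be the ends along $y$. Applying the induction hypothesis to both ends writes $w$ as a convex combination of selections from $w$. Let $r$ be one of them, and let $g$ be a group.

- If $A_g$ is heavy, then $Q_g(w')=Q_g(w'')=Q_g(w)$ by (5), and the induction hypothesis gives the bound.
- Otherwise $\|A_g\|_1\le2K-1$, since $A$ is integral. We have $r=w[x]$ for the vector $x\in\mathbb R^s$ with $x_{to}=r_{to}-w_{to}\in(-1,1)$. By (5),
$$|Q_g(r)-Q_g(w)|=|A_gx|\le(2K-1)\|x\|_\infty<2K-1.\qquad\square$$

*Proof of (a).* The rows of $A$ sum to zero, so its rank is at most $N-1$. If $\sigma(w)\ge N$, some $y\ne0$ has $Ay=0$. By (5), both ends along $y$ have the same loads as $w$ and are feasible for (1). Then $w$ is not a vertex. Hence $\sigma(w)\le N-1$, and each split token contributes at least $1$ to $\sigma(w)$. □

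*Proof of (b).* Since $V$ is linear, one of the selections $r$ in Lemma A.1 has $V(r)\ge V(w)=U$. Its loads satisfy

$$\ell_g-(2K-1)<Q_g(r)<h_g+(2K-1).$$

All three quantities are integers, so $r$ has deviation at most $2K-2$. Thus $r$ is a candidate in min-deviation rounding, and $r^{\mathrm{MD}}$ has no larger deviation. □

*Proof of (c).* We use LP duality (Schrijver, 2003, Chapter 5) in its Lagrangian form. If $X$ is a polytope, $f:X\to\mathbb R$ and $c:X\to\mathbb R^N$ are affine, and $c$ vanishes somewhere on $X$, then

$$\max\{f(x):x\in X,\ c(x)=0\}=\min_{\mu\in\mathbb R^N}\ \max_{x\in X}\,[f(x)-\mu^\top c(x)].$$

Let $X$ consist of the pairs $(\tilde w,u)$ of a mixture and a vector $u\in\prod_g[\ell_g,h_g]$, and take $f=V(\tilde w)$ and $c=Q(\tilde w)-u$. The left side is $U$. The inner maximum on the right separates over tokens and groups, and it equals $D_G(\mu)$. Hence $U=\min_\mu D_G(\mu)$.

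If a routing meets the intervals, its patterns form a feasible selection whose value is at least its score. That score is therefore at most $U\le D_G(\mu)$.

Give each token the best experts for its pattern in $r^{\mathrm{MD}}$. This routing has loads $T$ and score $V(r^{\mathrm{MD}})$, and it is a candidate in the placement step. The output therefore scores at least $V(r^{\mathrm{MD}})\ge U$. By construction it is legal and satisfies (2), so (b) puts its loads within the bounds in (4). No routing that meets the intervals scores above $U$, so the output is optimal among them whenever it is one of them. □

*Proof of Corollary 4.3.* The proof of Lemma A.1 uses $K$ only through the bound $2K$ on the column norms of $A$. Under the hypothesis, these norms are at most $2\kappa$, both for $w$ and for every mixture whose support lies in that of $w$. The lemma therefore holds for $w$ with $\kappa$ in place of $K$. Draw a selection according to the coefficients of the convex combination. Its mean is $w$, and integrality bounds its deviation by $2\kappa-2$, as in (b). □
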